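\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\bP}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf A square root law for the cost of controlling linear ensembles and networks with an uncertain gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of open loop control grows with the dimension for systems $(\theta A,B)$ with $N$ states, $m$ inputs and an unknown gain $\theta$ in a fixed interval $[1,\kappa]$. The cost is the number of time steps per digit of accuracy that is needed, in the limit of high accuracy, to reach all parameter-independent states. For one input its infimum over all systems is $\kappa^{\sqrt N+O(N^{1/4})}$. For symmetric $A$ it is $\kappa^{N/2}$, up to a polynomial factor. For $m$ inputs the logarithm of the optimal cost grows like $\sqrt{N/m}$, and like $N/m$ for symmetric $A$. The same laws govern the asymptotic exponent of the input norm needed to synchronize networks of identical minimal single-input-single-output systems with uncertain coupling strength. For one input and normal $A$, a lower bound exponential in $\sqrt N$ holds already at fixed accuracy. Without normality it does not.
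\end{abstract}

\section{Introduction}

One open loop input can steer a continuum of systems close to a prescribed state. This makes ensemble control a tool for uncertain systems whose state cannot be measured, as in quantum control \cite{LK}. Sch\"onlein and Helmke \cite{SH} applied it to networks. They showed that a directed ring of harmonic oscillators with unknown coupling strength can be synchronized through a single node, however large the ring is, whereas an undirected ring can fail to have this property. It is natural to ask what such synchronization costs in a large network, and how much can be saved by a better network or by more inputs.

The theory of linear ensembles is mostly qualitative. Controllability conditions are given in \cite{HS,SH,DS,LZT}, and in \cite{LQ} for the class $(\theta A,B)$. Obstructions for several parameters are proved in \cite{Chen}, feedback is studied in \cite{SW}, and inputs for a given ensemble are constructed in \cite{Sch}. Dependence on the dimension has been studied for the control energy of \emph{known} networks \cite{PZB,Yan}, and \cite{KS} treats finitely many realizations of an uncertain one. In approximation theory, the closest work concerns locally constant functions on disjoint real intervals \cite{EY,MR}. We know of no earlier result that determines the optimal cost of ensemble control as a function of the dimension.

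In this paper that problem is solved for an uncertain gain $\theta\in[1,\kappa]$, with $\kappa>1$ fixed. Let $\tau$ be the number of steps per unit of $\log(1/\e)$ needed, as $\e\to0$, to reach every parameter-independent unit vector with uniform error $\e$. If the gain is known, a generic system reaches each state exactly in $\lceil N/m\rceil$ steps. If it is not, we prove
\[
\inf\tau=\kappa^{\sqrt N+O(N^{1/4})}\quad(m=1),\qquad
\log(2+\inf\tau)\asymp\sqrt{N/m}\quad(1\le m\le N),
\]
where the infima run over all real pairs $(A,B)$ and the inputs are unconstrained. Thus $\tau$ can be polynomial in $N$ only if the number of inputs is at least of order $N/\log^2N$. With one input, the directed ring and the best undirected network both cost $\kappa^{N/2}$, up to polynomial factors. We also treat single-input systems at fixed accuracy, where normality of $A$ becomes essential. Finally, we transfer the laws to robust synchronization in continuous time.

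The spectrum of the ensemble consists of $N$ radial segments, and the single-input law is an extremal problem for its Green function. We solve it by combining Carleman's classical differential inequality \cite{Car,GM} with a balance of fluxes at the $2N$ endpoints.

\section{Polynomial characterizations of the steering time}

Let $\bP=[1,\kappa]$ and $\delta=\log\kappa>0$. Every nondegenerate compact interval of positive gains takes this form after scaling. Unless stated otherwise, $C$ denotes positive constants that depend only on $\kappa$, and norms are Euclidean. For $A\in\R^{N\times N}$ and $B\in\R^{N\times m}$ consider the ensemble
\[
x_{t+1}(\theta)=\theta Ax_t(\theta)+Bu_t,\qquad x_0(\theta)=0,\qquad\theta\in\bP .
\]
Its \emph{steering time} $T(\e)$ is the least $T\ge1$ such that, for every unit vector $x^*\in\R^N$, some input sequence achieves
\[
\sup_{\theta\in\bP}\|x_T(\theta)-x^*\|\le\e .
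\]
We put $T(\e)=\infty$ if there is no such $T$. The \emph{index} of the ensemble is
\[
\tau=\tau(A,B)=\limsup_{\e\to0}\frac{T(\e)}{\log(1/\e)} .
\]
The index is invariant under similarity and under scaling of $A$. Separating real and imaginary parts shows that allowing complex targets and inputs does not change $T(\e)$.

For invertible $A$, finiteness of all $T(\e)$ is equivalent to uniform ensemble controllability in the sense of \cite{SH}. Indeed, the closure of the reachable set is invariant under $\theta A$, so it contains all polynomials in $\theta$ once it contains the constants.

Let $K\subset\C$ be a finite union of disjoint nondegenerate line segments. Its Green function $G$, with pole at infinity and extended by zero to $K$, is continuous and subharmonic on $\C$. It decreases when $K$ is enlarged. We use the following classical facts \cite{GM,Ran,Walsh}.
\begin{enumerate}
\item[(F1)] A polynomial $p$ of degree at most $T$ satisfies $|p|\le e^{TG}\max_K|p|$ on $\C$ (Bernstein--Walsh). On a segment of length $l$ one has $\max|p'|\le 2T^2l^{-1}\max|p|$ (Markov).
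\item[(F2)] Let $d_T(f)$ be the distance in $C(K)$ from $f$ to the polynomials of degree less than $T$, and let $t>0$. Then $\limsup d_T(f)^{1/T}\le e^{-t}$ if and only if $f$ extends holomorphically to $\{G<t\}$ (Walsh).
\item[(F3)] A positive harmonic function $H$ on a disc of radius $r$ satisfies $|\nabla\log H|\le2/r$ at the centre (Harnack).
\item[(F4)] If a subharmonic function on a disc of radius $r$ is at most $M\ge0$ and vanishes on a radius, then it is at most $\frac4\pi M\sqrt{d/r}$ at distance $d$ from the centre.
\end{enumerate}

We work in a complex Jordan basis of $A$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues, let $\beta_1,\dots,\beta_N$ be the rows of $B$ in this basis, and put $K_i=\lambda_i\bP$.

\begin{lemma}\label{lem:modal}
Let $\gamma>0$ and $\tau<1/\gamma$. There are matrices $U_T\in\C[z]^{m\times N}$ of degree less than $T$ such that, for all large $T$ and all $i$,
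\[
\max_{z\in K_i}\|\beta_iU_T(z)-e_i^\top\|\le e^{-\gamma T}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma'>\gamma$ with $\tau<1/\gamma'$. Steering to each basis vector gives $U_T=\sum_{k<T}U_{T,k}z^k$ with $\sum_k\theta^kA^kBU_{T,k}-I=O(e^{-\gamma'T})$ on $\bP$. Consider a Jordan block $\lambda I+S$, and let $F$ consist of the corresponding rows of $BU_T-I$. In these rows the error equals
\[
\sum_{j<N}\frac{\theta^j}{j!}S^jF^{(j)}(\theta\lambda).
\]
If $\lambda=0$, this is a polynomial in $\theta$ of degree less than $N$ with constant term $F(0)$. Hence $F(0)=O(e^{-\gamma'T})$. If $\lambda\neq0$, the expression is triangular with identity on the diagonal. We solve for the rows of $F$ one after another and bound their derivatives on $\lambda\bP$ by Markov's inequality. This loses only a power of $T$, which is absorbed by passing from $\gamma'$ to $\gamma$.
\end{proof}

If $K$ consists of at least two disjoint segments, define
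\[
\gamma(K)=\inf\big\{\max\nolimits_\Gamma G\;\big|\;\Gamma\text{ is a path joining two different segments}\big\}>0 .
\]

\begin{proposition}\label{prop:green}
Let $m=1$.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then all $\beta_i$ are nonzero and the sets $K_i$ are pairwise disjoint.
\item[(b)] Assume these two properties, and let $K$ be the union of the $K_i$ with $\lambda_i\ne0$. If there are at least two of them, then $\tau\ge1/\gamma(K)$, with equality for invertible $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:modal} gives $\beta_i\neq0$. At a common point of $K_i$ and $K_j$, the proportional vectors $\beta_iU_T$ and $\beta_jU_T$ would tend to $e_i^\top$ and $e_j^\top$. This proves (a).

By the identity theorem, the indicator functions of all segments of $K$ extend holomorphically to $\{G<t\}$ exactly when $t\le\gamma(K)$. If $\tau<1/\gamma$, the $j$th entry of $\beta_jU_T$ approximates the indicator of $K_j$ with error $O(e^{-\gamma T})$. Thus $\gamma\le\gamma(K)$ by (F2). Conversely, let $A$ be invertible and let $p_j$ be best approximations to the indicators. The input polynomial $\sum_jx_j^*p_j/\beta_j$ and (F2) give $\tau\le1/\gamma(K)$.
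\end{proof}

\begin{remark}\label{rem:ring}
For the directed ring with $N\ge2$, the matrix $A$ is the cyclic shift and $B=e_1$. Then $G(z)=N^{-1}G_0(z^N)$, where $G_0$ is the Green function of $[1,\kappa^N]$. Every path between different segments meets $\{z^N\le0\}$, where $G\ge G(0)$. On the radial path through the origin, $G\le G(0)$. Hence
\[
\tau=\frac1{G(0)}=N\Big/\log\frac{\kappa^{N/2}+1}{\kappa^{N/2}-1}\sim\frac N2\,\kappa^{N/2}.
\]
\end{remark}

\section{Sharp bounds for single-input ensembles}

The following estimate is the core of the paper.

\begin{lemma}\label{lem:extremal}
Let $K$ be a union of $N\ge2$ disjoint segments $\lambda_i\bP$ with $\lambda_i\ne0$, and put $\Lambda=\log(1/\gamma(K))$. Then
\[
\Lambda\ge\delta\sqrt N-CN^{1/4}.
\]
If $K\subset\R$, then $\Lambda\ge\delta N/2-C$.
\end{lemma}

\begin{proof}
Scale $K$ so that $\max_K|z|=1$, and write $\gamma=\gamma(K)$ and $z=e^{s+iy}$. Distances and gradients refer to the $(s,y)$-plane, where the segments are horizontal of length $\delta$. The function $M(s)=\max_yG$ is nondecreasing. Comparison with the Green function of an outermost segment gives $M(\delta+2)\le C$.

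\emph{Step 1: a gradient bound.} Off $K$ we have
\begin{equation}\label{eq:grad}
G\,|\nabla G|\le CM(s+\delta)^2 .
\end{equation}
To see this, let $d$ be the distance to $K$. By (F3), $|\nabla G|\le2G/d$, which suffices if $d\ge\delta/2$. Otherwise, take the disc of radius $\delta/2$ about a nearest point of $K$. One of its radii lies in $K$, so (F4) gives $G\le CM(s+\delta)\sqrt d$. This proves \eqref{eq:grad}. By dominated convergence, the flux
\[
J_Q(s)=\int_Q\partial_s(G^2)\,dy
\]
is therefore continuous in $s$ for each fixed arc $Q$ of angles.

\emph{Step 2: differential inequalities.} Let $n(s)$ be the number of segments that meet the circle $|z|=e^s$, and put $X=\{s\mid n(s)\ge1\}$. For $s\in X$ the segments cut the circle into $n(s)$ arcs. For $s\notin X$ we regard the whole circle as one arc. Apart from the finitely many $s$ that belong to endpoints, these arcs are locally constant, and $G$ is smooth up to their ends by reflection. For such an arc $Q$, of length $|Q|$, integration by parts gives
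\[
J_Q'=2\int_Q|\nabla G|^2dy\ge0 .
\]
If $n\ge1$, Wirtinger's inequality $\|G_y\|\ge\pi|Q|^{-1}\|G\|$ holds in $L^2(Q)$. Therefore
\begin{equation}\label{eq:carleman}
J_Q'\ge4\|G_s\|\,\|G_y\|\ge\frac{2\pi}{|Q|}\,|J_Q| .
\end{equation}
If $n\ge2$, the arc joins two different segments. Then $\max_QG\ge\gamma$ and $\int_Q|G_y|\,dy\ge2\gamma$, whence
\begin{equation}\label{eq:floor}
J_Q'\ge\frac{8\gamma^2}{|Q|}\ge\frac{2\pi}{|Q|}\,\gamma^2 .
\end{equation}

\emph{Step 3: decay towards the origin.} Let $\ell(s)$ be the length of the longest arc. Put $\sigma=\min(\pi/\ell,2)$ on $X$ and $\sigma=0$ elsewhere, and define
\[
Y(s)=\int_s^\infty\sigma,\qquad I(s)=\int_0^{2\pi}G^2dy .
\]
Since $G^2$ is subharmonic on $\C$, the function $I$ is convex and nondecreasing. Its derivative $I'=\sum_QJ_Q$ is continuous, and $I''\ge2\sigma I'$ by \eqref{eq:carleman}. As $I'(\delta+1)\le I(\delta+2)\le C$, we obtain $I'(s)\le Ce^{-2Y(s)}$ for $s\le\delta+1$.

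Suppose a segment lies over $[s_0,s_0+\delta]$. There Wirtinger's inequality gives $I''\ge I/2$, so $I(s_0)\le2I'(s_0+\delta)/\delta$. Since $Y$ is $2$-Lipschitz, it follows that $I(s_0+2\delta+1)\le Ce^{-2Y(s_0)}$. The submean inequality on discs of radius one and \eqref{eq:grad} now yield
\begin{equation}\label{eq:decay}
M(s+\delta)\le Ce^{-Y(s)},\qquad\int_0^{2\pi}|\partial_s(G^2)|\,dy\le Ce^{-2Y(s)}\qquad(s\in X).
\end{equation}

Order the left endpoints, with multiplicity, and let $s_0$ be the second one. The disc $|z|\le e^{s_0}$ meets two segments, so $\gamma\le M(s_0)$. Moreover, $Y(-\infty)\le Y(s_0)+2\delta$. Hence
\begin{equation}\label{eq:depth}
Y(-\infty)\le\Lambda+C .
\end{equation}
If $K\subset\R$, then $\sigma=n/2$ and $Y(-\infty)=\delta N/2$. This proves the second assertion.

\emph{Step 4: balance at the endpoints.} Define
\[
\psi(t)=\frac12\int_0^t\frac{dr}{\max(|r|,\gamma^2)},\qquad
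\Psi(s)=\sum_Q\psi(J_Q(s)),\qquad
h(s)=\Lambda+C_1+N^{1/4}-Y(s).
\]
We have $|\psi(t)|\le\frac12+\frac12\log^+(|t|/\gamma^2)$. By \eqref{eq:decay} and \eqref{eq:depth}, we can choose $C_1=C_1(\kappa)$ so that $h\ge N^{1/4}$ everywhere and
\begin{equation}\label{eq:psi}
|\psi(J_Q(s))|\le h(s)\qquad\text{for $s\in X$ and every arc $Q$ of the circle.}
\end{equation}

If $n\ge2$, then \eqref{eq:carleman} and \eqref{eq:floor} give $\psi(J_Q)'\ge\pi/|Q|$ for each of the $n$ arcs. After a longest arc is removed, the others have total length $2\pi-\ell\le\pi\sigma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:growth}
\Psi'\ge(n-1)^2/\sigma\ \text{ on }X,\qquad\Psi'\ge0\ \text{ elsewhere},
\end{equation}
except at the endpoints, where $\Psi$ jumps.

The partitions on the two sides of a jump differ by the insertion or deletion of one cut point per endpoint. Perform these operations one at a time. A change between zero and one cut point does not affect $\Psi$. Any other operation changes it by $\pm(\psi(r)+\psi(t)-\psi(r+t))$, where $r$, $t$ and $r+t$ are fluxes through arcs. Among $r$, $t$ and $-r-t$, the number of largest modulus has sign opposite to the other two. Since $\psi$ is odd and increasing, the change is at most $\max(|\psi(r)|,|\psi(t)|,|\psi(r+t)|)\le h(s)$ in modulus. Thus the jumps of $\Psi/h$ have total size at most $2N$.

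Now integrate $(\Psi/h)'=\Psi'/h-\Psi\sigma/h^2$ from just below $\min X$ to just above $0$. By \eqref{eq:psi}, each boundary term is at most one in modulus, and $|\Psi|\le nh$ on $X$. With \eqref{eq:growth} and $\int n=\delta N$ we get
\[
\int_X\frac{(n-1)^2}{\sigma h}\le2+2N+\int_X\frac{n\sigma}h\le2N+CN^{3/4}.
\]
Since $h'=\sigma$, we have $\int_X\sigma h\le h(0)^2/2$. Another application of Cauchy--Schwarz gives
\[
\delta N-|X|=\int_X(n-1)\le h(0)\sqrt{N+CN^{3/4}} .
\]
Finally, $\sigma\ge1/2$ on $X$, so $|X|\le2Y(-\infty)\le2h(0)$. Therefore $h(0)\ge\delta\sqrt N-CN^{1/4}$. As $h(0)=\Lambda+C_1+N^{1/4}$, the first assertion follows.
\end{proof}

The constant in front of $\sqrt N$ is attained by placing $2,4,6,\dots$ eigenvalues on concentric half circles whose radii grow geometrically.

\begin{theorem}\label{thm:single}
Let $m=1$.
\begin{enumerate}
\item[(a)] For $N\ge3$, every pair $(A,B)$ satisfies $\tau\ge\exp(\delta\sqrt N-CN^{1/4})$. If $A$ has real spectrum, then $\tau\ge C^{-1}\kappa^{N/2}$.
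\item[(b)] For every $N$ there is a circulant matrix $A$ with positive entries such that, with $B=e_1$,
\[
T(\e)\le\exp(\delta\sqrt N+CN^{1/4})\,\log(1/\e)\qquad\text{for all }0<\e\le1/2 .
\]
\item[(c)] For every $N$ there is a positive definite tridiagonal matrix $A$ with nonnegative entries such that $\tau(A,e_1)\le CN^2\kappa^{N/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\tau<\infty$, at most one eigenvalue is zero. Apply Proposition~\ref{prop:green} and Lemma~\ref{lem:extremal} to the others.

(b) Put $J=\lceil\sqrt N\rceil$, $\eta=J^{-1/2}$, $d=\delta+\eta$ and $k_j=2(J+1-j)$. The $J(J+1)$ numbers
\[
\exp\Big(-jd+\frac\eta2+i\Big(\frac\pi2+\frac{\pi(l-\frac12)}{k_j}\Big)\Big),\qquad1\le j\le J,\quad1\le l\le k_j,
\]
form nonreal conjugate pairs in the left half of the unit disc. Keep $\lfloor(N-1)/2\rfloor$ pairs. Add the number $8N$ and, for even $N$, the number $-4N$. There is a real circulant $A$ with this spectrum in which $8N$ belongs to the constant eigenvector. By Fourier inversion its entries are at least $(8N-4N-N)/N>0$. In the unitary Fourier basis, $|\beta_i|=N^{-1/2}$.

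We bound $G$ from below on curves that separate the segments, applying (F3) in the $(s,y)$-plane. Since $K\subset\{|z|\le8\kappa N\}$, we have $G\ge\log2$ on $|z|=16\kappa N$. The circle $|z|=2$ and the two pieces of the imaginary axis between these circles have distance at least $\log2$ from $K$. Hence $G\ge\mu:=(2N)^{-C}$ on all these curves.

The right half of the disc $|z|<2$ does not meet $K$, so $G\ge\frac\mu2\operatorname{Re}z$ there. Each circle $s=-jd$, $0\le j\le J$, has distance at least $\eta/2$ from $K$. Starting from its positive real point, we obtain
\[
G\ge\tfrac\mu2\,e^{-jd-4\pi/\eta}\qquad\text{on }s=-jd .
\]
For $y_0=\pi/2+\pi l/k_j$ with $0\le l\le k_j$, the rectangle $-jd<s<-(j-1)d$, $|y-y_0|<\pi/(2k_j)$ does not meet $K$. Compare $G$ there with a multiple of $\cosh(k_j(s+jd-d/2))\cos(k_j(y-y_0))$. On the line $y=y_0$ this gives
\[
G\ge\tfrac\mu2\,e^{-jd-4\pi/\eta-k_jd/2}=\tfrac\mu2\,e^{-(J+1)d-4\pi/\eta}=:g .
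\]
Consequently each $K_i$ is separated from the other segments by a contour $\Gamma_i$ around it, of length at most $CN$ in the $z$-plane, on which $G\ge g$. Moreover,
\[
\log(1/g)\le\delta\sqrt N+CN^{1/4}.
\]

Let $\nu$ be a complex measure on $K$ of norm one that annihilates the polynomials of degree less than $T$. Its Cauchy transform $\hat\nu(z)=\int(z-\zeta)^{-1}d\nu(\zeta)$ is $O(|z|^{-T-1})$ at infinity. Comparison with a single segment gives $G(z)^2\le C\operatorname{dist}(z,K_i)/|\lambda_i|$, with distance in the $z$-plane. As $|\lambda_i|\ge g$, we have $|\hat\nu|\le Cg^{-3}$ on $\{G=g/2\}$. The maximum principle for $\log|\hat\nu|+TG$ on $\{G>g/2\}$ yields
\[
|\nu(K_i)|=\frac1{2\pi}\Big|\oint_{\Gamma_i}\hat\nu\,dz\Big|\le CNg^{-3}e^{-Tg/2}.
\]
By the Hahn--Banach theorem, a polynomial $p_i$ of degree less than $T$ approximates the indicator of $K_i$ with this error. Then $\sum_jx^*_jp_j/\beta_j$ steers to a unit vector $x^*$ with error at most $CN^2g^{-3}e^{-Tg/2}$. This proves (b).

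(c) The case $N=1$ is trivial. Otherwise put $\eta=1/N$ and $d=\delta+\eta$, and take the eigenvalues $e^{-jd+\eta/2}$, $1\le j\le N$. Let $A$ be the Jacobi matrix of the uniform measure on these points. It has the stated form, and $(A,e_1)$ is controllable.

On the disc $|z|<2$ slit along $[0,2]$, the maximum principle gives $G\ge(\log2)|z/2|^{1/2}\sin(y/2)$ for $0<y<2\pi$. A point $(-jd,y)$ with $|y|\le\pi$ has distance at least $\max(\eta/2,|y|)$ from $K$. Integrating (F3) from $y=\pm\pi$ gives $G\ge C^{-1}\eta^2e^{-jd/2}$ on the circle $s=-jd$. These circles separate the segments, so Proposition~\ref{prop:green} proves the claim.
\end{proof}

\section{Ensembles with several inputs}

For $m>1$, each segment constrains only one linear combination of the input polynomials, and Proposition~\ref{prop:green} is no longer available. We show instead that segments in a narrow sector constrain the whole span of their combinations.

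Put $a=\delta/6$. Fix $C_0\ge1$ that bounds the Green function of $[e^{-2a},e^{2a}]$ on $|z|\le e^a$. For $w>0$ we use the harmonic function
\[
H_w(s,y)=2\cos(y/w)\,\frac{\cosh(s/w)}{\cosh(a/w)}\qquad\text{on }[-a,a]\times[0,w].
\]
It is positive, at least one on the vertical sides, and at most $4e^{-a/(2w)}$ for $|s|\le a/2$. For a sequence $f=(f_T)$ of scalar or vector polynomials let
\[
\rho_s(f)=\limsup_{T\to\infty}\frac1T\log^+\max_{|z|\le e^s}\|f_T(z)\| .
\]

\begin{lemma}\label{lem:cluster}
There is $q\in(0,1)$, depending only on $\kappa$, with the following property. Let $0<w\le a/\pi$, and let $f=\sum_lf^l$ be a finite sum of sequences with $\deg f^l_T<T$. Suppose that $f_T^l$ is bounded, uniformly in $T$, on $\{e^{s+iy_l}\mid|s|\le2a\}$, where $0<y_l<w$. Then
\[
\rho_a(f)\le C_0,\qquad\rho_{-a}(f)\le q^2\big(\rho_a(f)+4C_0e^{-a/(2w)}\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar polynomials. The first bound follows from (F1). For $\zeta=s+iy$ put
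\[
\Phi_T^l(\zeta)=\frac1{2\pi i}\int_{-2a}^{2a}\frac{f_T^l(e^{t+iy_l})}{t+iy_l-\zeta}\,dt .
\]
By Markov's inequality the numerator has Lipschitz constant $O(T^2)$. Subtracting its value at $t=s$ shows that $\Phi_T^l=O(T^2)$ uniformly for $|s|\le a$. By the Plemelj formula and Morera's theorem,
\[
g_T(\zeta)=\sum_{l:\,y_l<y}f_T^l(e^\zeta)-\sum_l\Phi_T^l(\zeta)
\]
extends holomorphically to the strip $|s|<2a$. For $|s|\le a$ we have $g_T=O(e^{C_0T})$. In the same range, $g_T=O(T^2)$ on $y=0$, and $g_T-f_T(e^\zeta)=O(T^2)$ for $y\ge w$.

Fix $\mu>\rho_a(f)$. The following bounds for the subharmonic function $T^{-1}\log|g_T|$ hold up to uniform terms $o(1)$. It is at most $\mu$ for $|s|\le a$, $y\ge w$, and hence at most $\mu+C_0H_w$ on $[-a,a]\times[0,w]$. Thus it is at most
\[
\mu':=\mu+4C_0e^{-a/(2w)}
\]
on the half strip $|s|\le a/2$, $y\ge0$. Since it is at most zero on $y=0$, it is bounded on this half strip by $\mu'(1-e^{-\pi y/a}\cos(\pi s/a))$. For $y=w$ and $|s|\le a/3$, the last expression is at most $5\mu'/6$.

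So $T^{-1}\log|f_T|$ is at most $5\mu'/6$ on the segment $\{e^{s+iw}\mid|s|\le a/3\}$ and at most $\mu'$ on the disc $|z|\le e^a$. The harmonic measure of the segment in the slit disc is at least some $\omega=\omega(\kappa)>0$ on $|z|\le e^{-a}$. Hence $\rho_{-a}(f)\le(1-\omega/6)\mu'$. Take $q^2=1-\omega/6$ and let $\mu$ tend to $\rho_a(f)$.
\end{proof}

Put $s_j=2aj$ for $j\in\mathbb Z$. Each segment $K_i$ with $\lambda_i\ne0$ has logarithmic length $6a$, so it lies over all of $[s_j-2a,s_j+2a]$ for some $j$. We choose one such $j$ and say that $i$ belongs to \emph{window} $j$.

\begin{theorem}\label{thm:multi}
Let $1\le m\le N$. Every pair $(A,B)$ satisfies
\[
\log(2+\tau)\ge C^{-1}\sqrt{N/m},
\]
and $\log(2+\tau)\ge C^{-1}N/m$ if $A$ has real spectrum. Both bounds are attained, up to the constant, by matrices $A$ with nonnegative entries, symmetric in the second case, and inputs that act on single coordinates.
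\end{theorem}

\begin{proof}
For attainment, take the direct sum of $m$ systems from Theorem~\ref{thm:single}, each of dimension at most $\lceil N/m\rceil$.

For the lower bounds let $\tau<\infty$ and $\gamma=1/(2+\tau)$. Take $U_T$ from Lemma~\ref{lem:modal} and put $F_T=BU_T-I$. Let $Z$ be the space of row vectors $v$ with $vF_T(0)\to0$. If $v\in Z$ and $vB=0$, then $v=0$. Hence $\dim Z\le m$, and there is a set $\mathcal I$ of at least $N-m$ indices that supports no nonzero element of $Z$. If $\lambda_i=0$, then $e_i^\top\in Z$, so $i\notin\mathcal I$.

For $\xi\in\C^{1\times m}$ define $\nu_s(\xi)=\gamma+\rho_s((\xi U_T))$. If $v\neq0$ is supported in $\mathcal I$, then $vF_T(0)$ does not tend to zero. Since $vF_T=vBU_T-v$, it follows that
\begin{equation}\label{eq:shift}
\rho_s\big((e^{\gamma T}vF_T)\big)=\nu_s(vB).
\end{equation}

Choose $w=1/(C\log(1/\gamma))$, with $C$ so large that $w\le\min(1,a/\pi)$ and $4C_0e^{-a/(2w)}\le(q^{-1}-1)\gamma$. Suppose that $k_j$ indices of $\mathcal I$ belong to window $j$. By averaging, there is a set $\mathcal I_j$ of at least $k_jw/(2\pi)$ of them whose segments lie in an open sector of angle $w$. For real spectrum we can achieve $|\mathcal I_j|\ge k_j/2$.

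Let $v\neq0$ be supported in $\mathcal I_j$. After a rotation and a dilation, Lemma~\ref{lem:cluster} applies to $e^{\gamma T}vF_T$. Together with \eqref{eq:shift} and $\nu_s\ge\gamma$ it gives
\begin{equation}\label{eq:drop}
\gamma\le\nu_{s_j-a}(vB)\le q\,\nu_{s_j+a}(vB)\le qC_0 .
\end{equation}
In particular $vB\ne0$, because $\nu_s(0)=\gamma$. Thus $E_j=\operatorname{span}\{\beta_i\mid i\in\mathcal I_j\}$ has dimension $|\mathcal I_j|$.

For $t\ge\gamma$ the set $V_s(t)=\{\xi\mid\nu_s(\xi)\le t\}$ is a subspace, and it shrinks as $s$ grows. Hence
\[
D(s)=\int_\gamma^{C_0}\dim V_s(t)\,\frac{dt}t
\]
is nonincreasing, with values in $[0,m\log(C_0/\gamma)]$. Put $d(t)=\dim(E_j\cap V_{s_j+a}(t))$. By \eqref{eq:drop}, we have $d(t)=0$ for $t<\gamma/q$ and $d(t)=|\mathcal I_j|$ for $t\ge C_0$. Also $E_j\cap V_{s_j+a}(t/q)\subset V_{s_j-a}(t)$. Intersecting two nested subspaces with $E_j$ cannot increase the difference of their dimensions. Therefore
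\[
D(s_j-a)-D(s_j+a)\ge\int_\gamma^{C_0}\big(d(t/q)-d(t)\big)\frac{dt}t=|\mathcal I_j|\log(1/q).
\]
Summing over $j$ gives $\sum_j|\mathcal I_j|\le Cm\log(1/\gamma)$. Hence $N-m\le Cm\log^2(1/\gamma)$ in general, and $N-m\le Cm\log(1/\gamma)$ for real spectrum. Since $\log(1/\gamma)\ge\log2$, both bounds follow.
\end{proof}

\section{Normal and non-normal ensembles at fixed accuracy}

The index describes the limit $\e\to0$, and the accuracy at which this limit takes effect depends on the system. For normal matrices and one input, the obstruction is already present at a tolerance of five percent.

\begin{theorem}\label{thm:fixed}
Let $m=1$ and let $A$ be normal. Then, for every $B$,
\[
T(1/20)\ge\tfrac12\exp(\sqrt N/C).
\]
If $A$ is symmetric, then $T(1/20)\ge\frac12\exp(N/C)$.
\end{theorem}

\begin{proof}
Let $T=T(1/20)<\infty$, and use an orthonormal eigenbasis. There are polynomials $p_j$ of degree less than $T$ with
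\begin{equation}\label{eq:fixed}
|\beta_ip_i-1|\le\tfrac1{20},\qquad|\beta_ip_j|\le\tfrac1{20}\qquad\text{on }K_i,\quad j\ne i .
\end{equation}

\emph{Step 1: segments in one window.} Let $i\ne j$ and $|\beta_i|\le|\beta_j|$. Then $p=\beta_ip_i$ is within $1/20$ of one on $K_i$ and of zero on $K_j$. So the $K_i$ are disjoint, and at most one eigenvalue vanishes.

Suppose $i$ and $j$ belong to one window and their segments have angular distance $w$. The function $\log|16p(1-p)|$ is nonpositive on both segments. By (F1) it is at most $2C_0TH_w$ on the rectangle between them, after translation. On the middle arc $\operatorname{Re}p=1/2$ at some point, and there $|16p(1-p)|\ge4$. Hence $\log4\le8C_0Te^{-a/(2w)}$. A window thus contains at most $C\log(2T)$ indices, and at most two if the spectrum is real. It remains to show that at most $C\log(2T)$ windows are occupied.

\emph{Step 2: windows with large slope.} Put $U=(p_1,\dots,p_N)$ and $V=\log\|U\|_\infty$. The function $V$ is subharmonic, and by \eqref{eq:fixed} its oscillation on each $K_i$ is less than one. The function $L(s)=\max_yV$ is convex, with right derivative $L'\in[0,T]$.

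Translate an occupied window to $s_j=0$, and put $r=L'(-2a)$ and $\Delta=L'(2a)-r$. On the annulus $|s|\le2a$ the function
\[
W=L(-2a)+r(s+2a)+4a\Delta-V
\]
is nonnegative and superharmonic. Its minimum on $s=0$ is at most $4a\Delta$. Following the segment from $s=-2a$ shows that $W\ge ar-1$ on its part over $|s|\le a$. This part has harmonic measure at least $1/C$ on the circle $s=0$. Hence there is an integer $r_0=r_0(\kappa)\ge1$ such that $\Delta\ge r/C$ whenever $r\ge r_0$.

The intervals $(s_j-2a,s_j+2a)$ cover each point at most twice, and $L'\le T$. So at most $C\log(2T)$ occupied windows satisfy $L'(s_j-2a)\ge r_0$.

\emph{Step 3: the remaining windows.} If there are any, rescale $z$ and $U$ so that the largest of their numbers $s_j-2a$ is zero and $L(0)=0$. Write $U=\sum_lU_lz^l$. Then $\|U_l\|_\infty\le1$, and $L(s)\ge r_0s$ for $s\le0$.

Let $R\ge1$. For $s\le-R$ the terms with $l>r_0$ have total norm at most $2e^{-R}e^{L(s)}$. Outside at most $(r_0+1)^2$ intervals of length $2R$, the norms of any two nonzero terms with $l\le r_0$ differ by a factor of at least $e^R$. For $R=R(\kappa)$ large and every such $s$, there is therefore an $l\le r_0$ with
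\[
\|U(z)-U_lz^l\|_\infty\le\tfrac1{10}\|U_lz^l\|_\infty\qquad\text{on }|z|=e^s .
\]
If this circle meets $K_i$, then \eqref{eq:fixed} shows that $i$ is the unique position of the largest entry of $U_l$. Hence at most $r_0+1$ occupied windows have such a centre, and at most $C$ further windows remain.
\end{proof}

Circulant matrices are normal, so the order $\sqrt N$ in the exponent is sharp by Theorem~\ref{thm:single}(b). Sch\"onlein and Helmke \cite{SH} suggested bringing pseudospectra into ensemble control. At fixed accuracy the spectrum alone is indeed insufficient: a strongly non-normal matrix, designed for the given tolerance, escapes Theorem~\ref{thm:fixed}.

\begin{proposition}\label{prop:nonnormal}
For $N\ge2$ and $0<\e\le1/2$ there is a matrix $A$, depending on $\e$, such that $(A,e_1)$ satisfies $T(\e)\le CN\log(N/\e)$ and $\tau=\infty$.
\end{proposition}

\begin{proof}
Let $S$ be the nilpotent shift with $Se_j=e_{j+1}$, and put $A=e^{RS}$, where $R=CN^2/\e$ with $C$ large. Proposition~\ref{prop:green} gives $\tau=\infty$. For a unit vector $x^*$ let $f(z)=\sum_{j=0}^{N-1}x^*_{j+1}(R^{-1}\log z)^j$. Since $R^{-1}\log(\theta A)=S+R^{-1}(\log\theta)I$,
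\[
\|f(\theta A)e_1-x^*\|\le N\big((1+\delta/R)^N-1\big)\le\e/2 .
\]
Fix two concentric circles in the right half plane that enclose $\bP$. On the outer one $|f|\le N$. So the Taylor polynomial $p$ of degree less than $T$ satisfies $|f-p|\le CNe^{-T/C}$ on the inner one. There $\|(zI-\theta A)^{-1}\|\le(CR)^N$, because $A$ is conjugate to $e^S$ by $\operatorname{diag}(R^j)$. The Cauchy integral gives $\|(f-p)(\theta A)\|\le\e/2$ for $T\ge CN\log(N/\e)$.
\end{proof}

\section{Synchronization of ensembles of networks}

We turn to the networks of \cite{SH}, with adjacency matrix $\theta\mathcal K$. Fix a controllable and observable single-input-single-output node system $(A_0,b_0,c_0)$ of dimension $n$. For $\mathcal K\in\R^{N\times N}$ and $\mathcal B\in\R^{N\times m}$ the network is
\[
\tfrac{\partial}{\partial t}x(t,\theta)=\mathbf A(\theta)x(t,\theta)+\mathbf Bu(t),\qquad
\mathbf A(\theta)=I\otimes A_0+\theta\mathcal K\otimes b_0c_0,\qquad\mathbf B=\mathcal B\otimes b_0 .
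\]
Self-loops are allowed. In continuous time we fix the horizon $t_1>0$ and measure the size of the input.

Fix $x^*\in\R^n$ and let $\mathbf 1=(1,\dots,1)^\top$. Let $E(\e)$ be the infimum of all $E$ such that, for every parameter-independent initial state $x_0$ with $\|x_0\|\le1$, some input with $\|u\|_{L^2}\le E$ achieves
\[
\sup_{\theta\in\bP}\|x(t_1,\theta)-\mathbf 1\otimes x^*\|\le\e .
\]
The \emph{synchronization exponent} of the network is
\[
\chi=\limsup_{\e\to0}\frac{\log^+E(\e)}{\log(1/\e)\,\log\log(1/\e)} .
\]
In this section $C$ may depend on $\kappa$ and on the node system. In the next proof, the constants in $O(\cdot)$ may also depend on the network, $t_1$ and $x^*$.

\begin{lemma}\label{lem:transfer}
Every network satisfies $\chi\ge\tau(\mathcal K,\mathcal B)$. If $m=1$ and $\mathcal K\ne0$, then $\chi\le C(1+\tau(\mathcal K,\mathcal B))$ after $\mathcal K$ is multiplied by a suitable positive number.
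\end{lemma}

\begin{proof}
Let $\chi<\chi'<\chi''<\infty$ and $L=\log(1/\e)$. Subtract the inputs for the initial states $-x_0$ and $0$, and multiply by $e^{-t_1\mathbf A(\theta)}$. For small $\e$ this gives an input with
\[
\int_0^{t_1}e^{-t\mathbf A(\theta)}\mathbf Bu(t)\,dt=x_0+O(\e),\qquad\|u\|_{L^2}=O(e^{\chi'L\log L}).
\]
Truncating the exponential series after $T=\lceil\chi''L\rceil$ terms adds an error of at most $\|u\|_{L^2}e^{O(T)}/T!=o(\e)$. By induction,
\[
\mathbf A(\theta)^k\mathbf B=\sum_{j\le k}(\theta\mathcal K)^j\mathcal B\otimes v_{kj}
\]
with constant vectors $v_{kj}\in\R^n$. Take $x_0=\xi\otimes e_1$ with $\|\xi\|=1$, and apply $I\otimes e_1^\top$. Then $(\theta\mathcal K,\mathcal B)$ reaches $\xi$ in $T$ steps with error $O(\e)$. Hence $\tau\le\chi''$, which proves the first claim.

For the second claim assume $\tau<\infty$. By Proposition~\ref{prop:green}, the network splits into the modes $(A_{\theta\lambda_i},\beta_ib_0)$, where $A_\alpha=A_0+\alpha b_0c_0$ and $\beta_i\neq0$. We use the polynomial model of the node \cite{FH}. Put
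\[
\mathsf d(z)=\det(zI-A_0),\qquad\mathsf n_\xi(z)=c_0\operatorname{adj}(zI-A_0)\,\xi,\qquad\mathsf n=\mathsf n_{b_0}.
\]
The polynomials $\mathsf n$ and $\mathsf d$ are coprime, and $\xi\mapsto\mathsf n_\xi$ maps $\C^n$ bijectively onto the polynomials of degree less than $n$. Direct computation gives $\mathsf n_{A_\alpha\xi}=z\mathsf n_\xi-(\mathsf d-\alpha\mathsf n)c_0\xi$. Thus $A_\alpha$ acts as multiplication by $z$ modulo $\mathsf d-\alpha\mathsf n$, and
\begin{equation}\label{eq:model}
(\mathsf d/\mathsf n)(A_\alpha)=\alpha I,\qquad(\mathsf n_\xi/\mathsf n)(A_\alpha)\,b_0=\xi .
\end{equation}

Choose $\varrho>0$ such that $\mathsf n$ has no zero in $\{|\mathsf d|\le2\varrho\}$. Choose $r>0$ such that the spectrum of $A_\alpha$ lies in $\{|\mathsf d|<\varrho\}$ for $|\alpha|\le\kappa r$. Scale $\mathcal K$ to spectral radius $r$, and put $\gamma=1/(1+\tau)$. Lemma~\ref{lem:modal} provides polynomials $p_{j,T}$ of degree less than $T$ that approximate the indicators of the $K_j$ with error $O(e^{-\gamma T})$. For a vector $\xi$ of norm $O(1)$ with modal components $\xi_j\in\C^n$, define
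\[
f_T=\sum_j\frac{\mathsf n_{\xi_j}}{\beta_j\,\mathsf n}\;p_{j,T}\circ\frac{\mathsf d}{\mathsf n}.
\]
By \eqref{eq:model}, $f_T(\mathbf A(\theta))\mathbf B=\xi+O(e^{-\gamma T})$. Applying (F1) to an outermost segment gives $f_T=O(C^T)$ on $\{|\mathsf d|\le2\varrho\}$.

Let $p$ interpolate $f_T$ at the zeros of $\mathsf d^{\,l}$. Hermite's remainder formula gives $f_T-p=O(C^T2^{-l})$ on $\{|\mathsf d|\le\varrho\}$. With a suitable $l\le CT$, and after taking real parts of the coefficients when $\xi$ is real, we obtain
\[
p(\mathbf A(\theta))\mathbf B=\xi+O(e^{-\gamma T}),\qquad\deg p<k,\qquad T\le k\le CT .
\]
The coefficients of $p$ are at most $e^{O(k)}$, since the interpolant is $O(C^T)$ on a fixed disc.

Choose the polynomial input $u$ of degree less than $2k$ whose moments $\int_0^{t_1}(-t)^ju(t)\,dt/j!$, $j<2k$, are the coefficients of $p$. Expansion in Legendre polynomials, whose coefficients are at most $e^{O(k)}$, gives $\|u\|_{L^2}\le e^{O(k)}k!$. The remaining terms of the exponential series contribute at most $e^{O(k)}k!/(2k)!$. Hence
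\[
\int_0^{t_1}e^{-t\mathbf A(\theta)}\mathbf Bu(t)\,dt=\xi+O(e^{-\gamma T}).
\]
For $\xi=-x_0$ this input cancels the free motion. The same construction with $t_1-t$ in place of $-t$ steers zero to $\mathbf 1\otimes x^*$, up to the same error. Add the two inputs and take $T=L/\gamma+O(1)$. Then $\log^+E(\e)\le k\log k+O(k)$, so $\chi\le C/\gamma$.
\end{proof}

\begin{theorem}\label{thm:net}
Fix $\kappa>1$, a controllable and observable node system, $t_1$ and $x^*$. Let $\chi^*(N,m)$ be the infimum of $\chi$ over all networks with $N$ nodes and $m\le N$ inputs. Let $\chi^*_{\rm sym}(N,m)$ be the infimum over those with symmetric $\mathcal K$. Then, for $N\ge3$,
\begin{align*}
\chi^*(N,1)&=\kappa^{\sqrt N+O(N^{1/4})},&\log(2+\chi^*(N,m))&\asymp\sqrt{N/m},\\
\chi^*_{\rm sym}(N,1)&=\kappa^{N/2+O(\log N)},&\log(2+\chi^*_{\rm sym}(N,m))&\asymp N/m .
\end{align*}
The constants depend only on $\kappa$ and the node system. The upper bounds are achieved with nonnegative weights and with each input applied to a single node.
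\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:transfer} with Theorems~\ref{thm:single} and~\ref{thm:multi}. For the upper bounds with $m>1$, use $m$ disjoint single-input networks and scale each one separately.
\end{proof}

By Remark~\ref{rem:ring}, the ring of oscillators in \cite{SH} has $\chi\ge(\frac12+o(1))N\kappa^{N/2}$. A different circulant coupling of the same oscillators, driven at one node, lowers this to $\kappa^{(1+o(1))\sqrt N}$. No coupling improves the leading term in this exponent.

\section{Conclusions}

A single uncertain gain, in an arbitrarily small fixed interval, makes the optimal high-accuracy cost of open loop control exponential in $\sqrt{N/m}$. For undirected networks it is exponential in $N/m$. With one input, the leading constants in both exponents have been determined, and they do not depend on the node dynamics. Two questions remain open. One is the leading constant for $m\ge2$. The other is whether the fixed-accuracy bound of Theorem~\ref{thm:fixed} extends to several inputs with the exponent $\sqrt{N/m}$.

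\end{document}
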